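# Near-Optimal Black-Box Adaptation via Noisy Hill-Climbing from a Designed Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary meta-learning adapts a policy by adding isotropic Gaussian noise to all of its weights and keeping the candidate with the best noisy score. We prove that, from a suitable initialization, this operator needs only polylogarithmically more rollouts than any adaptation algorithm that sees only returns. Given such an algorithm with $N$ rollouts, we construct a fully connected ReLU policy on which Batch Hill-Climbing matches it in $N\,\mathrm{polylog}(N)$ rounds. We assume binary-coded observations and actions, bounded rewards measured from a reference policy, and one known policy that beats the reference by a margin. Every candidate, including the parent, is scored with fresh independent noise whose law is known and has a Gaussian component. The constants depend on the batch size, noise law, reward bound and margin. We also give a task distribution on which thresholded linear policies gain asymptotically nothing over the best fixed policy, for every initialization, step size and budget. We do not show that meta-training finds our initialization.

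## I. Introduction

A robot that meets new dynamics must adapt from a small number of noisy rollouts. Song et al. [1] address this problem with *Batch Hill-Climbing* (BHC), started from an initialization trained by ES-MAML [2]. Each round of BHC scores the current weights and $P$ random perturbations of them, and keeps the winner. The method improved the gait of a real quadruped within 50 episodes. Its convergence theorem concerns a single strongly concave reward and exponentially large batches, and leaves the role of meta-learning open.

This leads to the question behind the present work: *how much does a meta-learner lose by adapting with noisy Hill-Climbing instead of the best possible algorithm?*

One would expect it to lose a great deal. A Bayesian learner remembers its measurements and plans its experiments. BHC discards every score, proposes its moves blindly, and often keeps the wrong candidate. Its only memory is the weight vector, and every accepted move adds noise to all of it.

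We show that, at a fixed signal-to-noise ratio, the loss is at most a polylogarithmic factor in the number of rollouts. The initialization can make the network read its own mutated weights and behave so that selection writes, protects and uses a record of the task. Under the assumptions of Section III, our contributions are:

1. We prove that BHC on a fully connected ReLU policy reproduces the output of any deterministic, return-based algorithm with $N$ rollouts in $N\,\mathrm{polylog}(N)$ rounds. One initialization serves all admissible tasks. The network has polynomial size if the algorithm has polynomial size and reads scores to logarithmically many bits.
2. We deduce that the optimum of the ES-MAML objective over networks and initializations is Bayes-optimal among return-based methods, up to this factor and an arbitrarily small loss in reward.
3. We prove that thresholded linear policies lack this property. On an explicit task distribution, no number of rollouts closes the gap.

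## II. Related Work

### A. Hill-Climbing under Noise

BHC derives from Gradientless Descent [3]. Convergence results for such methods treat the reward as a given function of the parameters and rely on its geometry; see [4] for a recent example. With constant noise, simple evolution strategies typically stall away from the optimum [5]. For small mutations, neuroevolution behaves like noisy gradient descent [6]. Our networks lie outside that regime, because one mutation can change their policy completely.

### B. Evolvability

In Valiant's model of evolution [7], Feldman [8] showed that selection can simulate every correlational statistical query algorithm. P. Valiant [9] gave related simulations for real-valued functions. These are the closest results for selection-based learning, and the idea of recording query answers in the genome comes from them.

They allow a purpose-built mutation algorithm, which can copy the record without error. They also use accurate fitness estimates and permit polynomial overhead. Here the mutation is fixed and isotropic, each candidate gets one noisy score per round, and the overhead is polylogarithmic.

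### C. Meta-Learning

Finn and Levine [10] proved a universality theorem for gradient-based MAML. Abbe and Sandon [11] and Abbe et al. [12] showed that gradient descent on a designed network can emulate general learning algorithms. We borrow their division of a network into memory weights and a fixed circuit. Their memory is written by gradients, which BHC does not have. Selection for adaptability is studied in [2], [13], [14]. We know of no earlier universality theorem for isotropic mutation with noisy selection.

## III. Preliminaries

### A. Problem Setup

Observations and actions are bit strings of fixed lengths, as in a digital controller. A *policy* is a map from observations to actions. A fully connected ReLU network with weights and biases $\theta$ defines a deterministic policy $\pi_\theta$ through the signs of its outputs.

We identify a task with its expected reward $f$, an arbitrary real function of the policy. Fix two policies $\pi_0,\pi_1$ and constants $B\ge\Delta>0$. A task is *admissible* if

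$$|f|\le B,\qquad f(\pi_0)=0,\qquad f(\pi_1)\ge\Delta .$$

The second condition measures rewards from $\pi_0$. This is needed for a fair comparison, since Hill-Climbing cannot see an additive constant. The third condition says that one known behavior is better than another on every task, such as standing still rather than wasting energy.

### B. Meta-Learning with Hill-Climbing

A rollout returns $\widetilde f(\theta)=f(\pi_\theta)+\varepsilon$. The errors are independent and have a fixed law $\mathcal D$. We assume that $\varepsilon$ is the sum of an $\mathcal N(0,1)$ variable and an arbitrary independent real variable. The second term may be biased or heavy-tailed, and may model frequent catastrophic failures.

Starting from $\theta^{(0)}=\theta_{meta}$, BHC performs the rounds

$$\theta^{(q+1)}=\operatorname*{argmax}_{\theta\in\{\theta^{(q)},\ \theta^{(q)}+\alpha\mathbf g_1,\ \dots,\ \theta^{(q)}+\alpha\mathbf g_P\}}\widetilde f(\theta),\qquad \mathbf g_i\sim\mathcal N(0,\mathbf I).$$

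We call $\theta^{(q)}$ the *parent* and the other candidates its *offspring*. All parameters are perturbed, and all $P+1$ candidates are scored afresh. For a task distribution $\mathcal P$, the ES-MAML objective is

$$F_Q(\theta_{meta})=\mathbb E_{f\sim\mathcal P}\,\mathbb E\, f(\pi_{\theta^{(Q)}}).$$

### C. Black-Box Adaptation

A *black-box algorithm* with $N$ rollouts tries $N$ policies in sequence and then outputs a policy. After trying $\pi$, it observes $f(\pi)+\mathcal N(0,1)$. It is thus spared the non-Gaussian part of the noise.

A deterministic algorithm has *precision* $b$ if it reads each score through a fixed quantizer with at most $2^b$ values. It has *size* $S$ if a Boolean circuit of size $S$ maps the scores so far and an observation to the action of its next policy, or of its output policy. We take $S$ large enough to cover circuits for $\pi_0$ and $\pi_1$ as well.

## IV. Universal Adaptation in Noisy Environments

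### A. Overview

Our main result, Theorem 1 in the Appendix, turns any deterministic black-box algorithm of finite precision into an initialization. On every admissible task, the policy returned by BHC then has nearly the same distribution as the algorithm's output.

Let $V^*(N)$ be the best expected reward under $\mathcal P$ of any black-box algorithm with $N$ rollouts. Let $V_{HC}(Q)$ be the supremum of $F_Q$ over fully connected ReLU networks and initializations. If $\mathcal P$ is supported on admissible tasks, Corollary 2 gives

$$V^*(N)-\delta\ \le\ V_{HC}(Q)\ \le\ V^*\big((P+1)Q\big)\tag{1}$$

for some $Q\le N\,\mathrm{polylog}(N/\delta)$. No concavity or smoothness is assumed.

### B. Adaptation Mechanisms

The network consists of sensitive weights, which form its state, and very large weights, which form a fixed circuit. Each candidate reads its own state and decides which policy to run.

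***Clock.*** The squared norm of a large block of weights reveals the number of accepted mutations exactly. The network can therefore follow a schedule.

***Steering.*** Candidates run $\pi_1$ slightly more often at certain phases of a periodic pattern in weight space. Shifting the pattern over time produces a drift in any chosen direction, even though single selections are unreliable. This is the principle of a Brownian motor [15].

***Measurement.*** If a trial policy replaces $\pi_1$ in half of this motor, the drift depends on its reward. We digitize the displacement with negligible bias. A Bernoulli-factory argument, in the spirit of [16], converts the results into the Gaussian score that the simulated algorithm expects.

***Memory.*** Over $Q$ rounds each weight diffuses by about $\alpha\sqrt Q$. Writing $N$ lasting bits one at a time would therefore take about $N^2$ rounds. Instead, we steer $k$ weights together towards an error-correcting codeword, which costs about $k$ rounds up to logarithms. Short records are merged into longer ones by the logarithmic method of Bentley and Saxe [17]. Similar cascades of timescales appear in models of synaptic memory [18].

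## V. Application to Linear Policies

One attraction of ES-MAML noted in [1] is that it works with compact linear policies. The following example shows what this choice can cost.

Let $e_1,\dots,e_{2d}$ be the one-hot observations, let the action be a single bit, and set

$$f_\sigma(\pi)=\frac1d\sum_{i=1}^{2d}\sigma_i\,\pi(e_i).\tag{2}$$

Here $\sigma_1,\dots,\sigma_d$ are independent uniform signs, and the other $\sigma_i$ equal $1$. These tasks are admissible with $B=2$ and $\Delta=1$: take $\pi_0=0$, and let $\pi_1(e_i)=1$ exactly when $i>d$. The best fixed policy earns $1$ on average, while the best policy for each task earns $3/2$ on average.

Theorem 3 shows that BHC on the policies $\pi_\theta(o)=\mathbf 1\{\theta^\top o>0\}$ earns at most $1+O(d^{-1/16})$, for all $\theta_{meta}$, $\alpha$ and $Q$. On a suitably initialized deep network, the same operator earns at least $1.4$ in $d^2\,\mathrm{polylog}(d)$ rounds.

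## VI. Analysis and Discussion

*Is a large batch needed?* No. The results hold for every fixed $P\ge1$. They also cover the Average operator of [1], which is the case $P=1$ with a rescaled noise law. They therefore do not rank Batch against Average.

*What limits the guarantee?* The constants deteriorate when the margin is small relative to the noise. They also deteriorate when the reward range is large relative to the noise, because a good parent is then rarely replaced. Adversarial errors are not covered. Neither are competitors that inspect trajectories.

*Is the construction practical?* No. It uses very large weights and a large power of the logarithm, which we have not optimized. Like [10]–[12], it describes what an initialization can express.

## VII. Conclusion

In our noise model, Hill-Climbing from a suitable initialization is as sample-efficient as any return-based method, up to a polylogarithmic factor. A linear policy class can forfeit this entirely. It remains open whether the outer loop of ES-MAML can find such initializations, and whether the overhead can be made constant.

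## VIII. Appendix

We now state the results formally and prove them. Throughout, $C$, $c$ and implied constants are positive and depend only on $P,B,\Delta,\mathcal D$. Their values may change between lines.

**Theorem 1.** *Let $P,N,b\ge1$, $\alpha>0$ and $0<\delta<1/2$. Let $\mathcal A$ be a deterministic black-box algorithm with $N$ rollouts, precision $b$ and size $S$. There exist a fully connected ReLU network with at most $(SN2^b/\delta)^C$ parameters, an initialization $\theta_{meta}$, and*

$$Q\le CN\big(b+\log(N/\delta)\big)^{31}$$

*with the following property. On every admissible task, the law of $\pi_{\theta^{(Q)}}$ is within total variation distance $\delta$ of the law of the output of $\mathcal A$.*

**Corollary 2.** *Let $\mathcal P$ be any distribution on admissible tasks. For all $N\ge1$, $\alpha>0$ and $0<\delta<1/2$, inequality (1) holds for some $Q\le CN\log^{31}(N/\delta)$. Here $V^*$ includes randomized algorithms of unlimited precision.*

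**Theorem 3.** *For the task distribution (2), the policies $\pi_\theta(o)=\mathbf 1\{\theta^\top o>0\}$ satisfy $F_Q(\theta_{meta})\le1+Cd^{-1/16}$ for all $\theta_{meta}$, $\alpha$ and $Q$. For every $\alpha>0$, some ReLU network of size polynomial in $d$ has an initialization with $F_Q\ge1.4$ for some $Q\le Cd^2\log^{31}(2d)$.*

Subsections A–F prove Theorem 1. Let $L$ be the least power of two that is at least $C_0(b+\log(N/\delta))$. A quantity is *negligible* if it is at most $(NL)^Ce^{-cL}$. All union bounds below involve at most $(NL)^C$ events. We choose $C_0$ last, so that $L$ exceeds any required constant and the negligible errors sum to at most $\delta/2$. Write $y_1=f(\pi_1)\in[\Delta,B]$.

### A. A Reference Process

A *step* is a round won by an offspring. Rewards are bounded and $\mathcal D$ has full support, so each round is a step with conditional probability at least $c$. The *age* of a candidate is the number of perturbations separating it from $\theta_{meta}$. Thus the offspring competing for step $t$ have age $t$.

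We first study a reference process with the same selection rule. A candidate carries its age, a state vector $\xi$, and a number $\zeta$ drawn uniformly from $[0,1]$ at its birth. The state starts at $0$, receives an $\mathcal N(0,\mathbf I)$ increment at each mutation, and is divided into blocks. There are two kinds of step.

- In a *free* step, all offspring run the same policy. This is $\pi_0$ unless stated otherwise.
- An *active* step has a block, a policy $\pi$, and a function $p$ of that block with values in $[1/4,3/4]$. An offspring is *marked* if $\zeta\le p(\xi)$. It runs $\pi$ if marked, and $\pi_0$ otherwise.

Every active step follows a free step with policy $\pi_0$, so its parent has reward $0$. For now, $p$ and $\pi$ are supplied from outside and may depend on earlier steps.

In a free step, the accepted increment is standard Gaussian and independent of the past. In an active step, the same holds for the other blocks, independently of the active one.

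**Lemma 4.** *Consider an active step from block value $\xi$. Put $y=f(\pi)$ and $s=\mathbb E\,p(\xi+\mathbf g)$. Relative to the standard Gaussian, the accepted increment of the block has density*

$$1+\gamma(s,y)\big(p(\xi+\mathbf g)-s\big),\tag{3}$$

*where $\gamma$ is real-analytic on $(0,1)\times\mathbb R$. The function $\beta(y)=\gamma(\frac12,y)$ satisfies $\beta(0)=0$ and $\beta'>0$.*

*Proof.* Offspring are marked independently with probability $s$, and their rewards depend only on their marks. Let $a_1$ and $a_0$ be the probabilities that a round is won by a marked and by an unmarked offspring. The accepted offspring is marked with probability $q=a_1/(a_0+a_1)$. Its increment therefore has density $qp/s+(1-q)(1-p)/(1-s)$. This is (3) with $\gamma=(q-s)/(s(1-s))$.

Given the marks, $y$ shifts the means of some independent Gaussian variables. The probability of a fixed event is entire in such a shift, by the Gaussian change-of-measure formula. Hence $a_0,a_1$ are polynomials in $s$ with coefficients entire in $y$. Both are positive on $(0,1)\times\mathbb R$, which gives analyticity.

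At $y=0$ the marks are irrelevant, so $q=s$. Raising $y$ cannot increase $a_0$. Also $\partial_ya_1>0$, because the difference between the largest errors in two disjoint nonempty groups has a positive continuous density. Thus $\partial_yq>0$. ∎

### B. Steering

Fix a block and a real function $x$ of it, called the *phase*. For a constant $\eta\in(0,1/4]$, a *kick with policy $\pi$* consists of four steps:

1. an active step with policy $\pi_1$ and $p=\frac12+\eta\cos x$;
2. a free step;
3. an active step with policy $\pi$ and $p=\frac12+\eta\sin x$;
4. a free step.

Suppose that $x$ is affine with unit gradient and is initially uniform modulo $2\pi$. Denote its mean increase during the kick by $\kappa(y_1,y)$, where $y=f(\pi)$. Put $\mathcal K=[\Delta,B]\times[-B,B]$.

**Lemma 5.** *The function $\kappa$ is real-analytic. There are constants $\eta,\kappa_0\in(0,1/4]$ such that, on $\mathcal K$,*

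$$\kappa(y_1,y_1)\ge4\kappa_0,\qquad \frac{d}{dy_1}\kappa(y_1,y_1)>0,\qquad \partial_y\kappa(y_1,y)>0 .$$

*Proof.* Let $m=e^{-1/2}$, so that $\mathbb E\cos(x+g)=m\cos x$ for $g\sim\mathcal N(0,1)$. By (3), the first step has mean displacement

$$-\eta m\,\gamma(\tfrac12+\eta m\cos x,\ y_1)\sin x .$$

This averages to zero over uniform $x$. After that step, the density of the phase relative to the uniform law is

$$1+\eta\beta(y_1)(1-m^2)\cos x+O(\eta^2).$$

The free step multiplies the cosine term by $m$. From phase $x$, the third step has mean displacement

$$\eta m\,\gamma(\tfrac12+\eta m\sin x,\ y)\cos x ,$$

whose uniform average is also zero. Integrating it against the density of the phase gives

$$\kappa(y_1,y)=\tfrac12\eta^2m^2(1-m^2)\,\beta(y_1)\beta(y)+O(\eta^3).$$

The exact expression is an integral over a compact set of phases and is jointly analytic in $(\eta,y_1,y)$. Hence the remainder is $O(\eta^3)$ in $C^1(\mathcal K)$. Lemma 4 gives the three inequalities for small $\eta$. ∎

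We divide the steps into *cycles* of length $2L$. The first $L$ steps of a cycle are free. The rest form $L/4$ slots, each of which is either free or a kick. A block receives at most one kick per cycle.

The first $L$ steps make an affine phase with unit gradient uniform modulo $2\pi$, up to total variation $O(e^{-L/2})$. From any starting point, its mean increase over a cycle containing its kick is therefore $\kappa(y_1,y)+O(e^{-L/2})$.

To *pull* a block towards a set $A$ means to kick it in every cycle, with policy $\pi_1$ and phase $-\operatorname{dist}(\xi,A)$.

**Lemma 6.** *Pull a block in $\mathbb R^k$ towards a fixed point $a$, starting at distance $R_0$. Suppose that $k$ and the number of cycles are at most $(NL)^C$. Except with negligible probability, for all $i\ge0$, the block of every candidate in cycle $i+1$ lies within*

$$\max(R_0-\kappa_0i,\,0)+3kL^3$$

*of $a$.*

*Proof.* Suppose a cycle starts at $\xi$ with $R=\|\xi-a\|\ge kL^3$. Let $e=(a-\xi)/R$. Every displacement $w$ satisfies

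$$0\le\|\xi+w-a\|-(R-e^\top w)\le\frac{\|w\|^2}{2R}.\tag{4}$$

Relative to the standard Gaussian, the joint density of the block's $2L$ increments is a product of two factors of the form (3). Each factor is bounded, and is Lipschitz in $p$ and $s$.

Replace the phase by the affine function $-R+e^\top w$. Under the Gaussian law, every partial displacement has $(\mathbb E\|w\|^4)^{1/2}=O(kL)$. By (4), the replacement changes the joint density by $O(kL/R)$ in root mean square.

Now let $w$ be the displacement over the whole cycle. By Cauchy–Schwarz, the replacement changes the mean of $e^\top w$ by $O(kL^{3/2}/R)=O(L^{-3/2})$. For the affine phase, that mean is at least $4\kappa_0-O(e^{-L/2})$. Using (4) again, the distance falls by at least $3\kappa_0$ in expectation.

The joint density is bounded in every cycle, so Gaussian tail bounds apply. Except with negligible probability, $|e^\top w|\le L$, and all partial displacements and offspring perturbations have norm at most $\sqrt kL$. When $R\ge kL^3$, the distance then changes by at most $2L$. Clipping the change to $[-2L,2L]$ leaves its mean below $-2\kappa_0$.

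Consider $j$ consecutive cycles that all start at distance at least $kL^3$. Apply Azuma's inequality to the clipped changes, stopped when this condition fails. Their sum exceeds $L^3-\kappa_0j$ with probability at most

$$\exp\Big(-\frac{(L^3+\kappa_0j)^2}{8jL^2}\Big)\le e^{-\kappa_0L/2}.$$

Take a union bound over $j$ and the first cycle. A cycle starting below $kL^3$ ends below $kL^3+\sqrt kL$. So the distance after $i$ cycles is at most

$$\max\big(R_0-\kappa_0i,\ kL^3+\sqrt kL\big)+L^3 .$$

Candidates in the next cycle are at most $2\sqrt kL$ further away. ∎

### C. Measurement

To *latch* a coordinate to a lattice of spacing $\ell\in[L^5,L^7]$, repeat the following trial $L$ times. Leave the coordinate alone for $L^6$ cycles, and then pull it towards the lattice for $\lceil\ell/\kappa_0\rceil$ cycles.

We claim that latching ends within $3L^3$ of the lattice, except with negligible probability. The first part of a trial adds an $\mathcal N(0,2L^7)$ variable. The result is within $4L^3$ of a midpoint between adjacent lattice points with probability at most $8L^3(L^{-7/2}+1/\ell)\le1/2$.

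If it is further from the midpoints, apply Lemma 6 to the nearest lattice point. All candidates stay in that point's cell, so pulling towards the point and towards the lattice coincide. The trial then ends within $3L^3$ of the point. Once a trial succeeds, the later ones do too, since their first parts move the coordinate by at most $L^4$ except with negligible probability. This proves the claim.

Put $\lambda_1=L^5$ and $\lambda_2=L^7$. A *measurement of $\pi$* uses a coordinate that has never been active, called its *sensor*. It has five stages:

1. Latch the sensor to the coarse lattice $\lambda_2\mathbb Z$.
2. Leave it alone for $L^{10}$ cycles.
3. Give it one kick with policy $\pi$, using the sensor itself as the phase.
4. Leave it alone for $L^{10}$ cycles.
5. Latch it to the fine lattice $\lambda_1(\mathbb Z+\frac12)$.

The outcome $Z$ is the nearest fine lattice point, reduced modulo $\lambda_2$ to $(-\lambda_2/2,\lambda_2/2)$. It takes one of $L^2$ nonzero values. A measurement lasts $O(L^{10})$ cycles.

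**Lemma 7.** *Suppose that measurements start at predetermined steps, and that $\pi$ is determined by the earlier outcomes. Given those outcomes, $\mathbb EZ=\kappa(y_1,f(\pi))$ up to a negligible error. If stage 3 is omitted, the sign of $Z$ is a fair coin.*

*Proof.* The sensor starts as a centered Gaussian variable independent of the earlier outcomes. Let $z_0$ and $z_1$ be its values after stages 1 and 4. Let $a$ be the coarse point nearest to $z_0$, and let $a'$ be the final fine point. Then

$$a'-a=(z_0-a)+(z_1-z_0)+(a'-z_1).$$

Both latches commute with the reflection $z\mapsto-z$, so the first term has mean zero. The second has mean $\kappa(y_1,f(\pi))$ up to a negligible error.

Given $z_1$, the mean of the third term is an odd, $\lambda_1$-periodic function bounded by $L^C$. Stage 4 adds Gaussian noise of variance $2L\lambda_1^2$. Hence $z_1$ is uniform modulo $\lambda_1$ up to a negligible error, and the third term has negligible mean.

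During stages 2–5, the sensor is active in $O(L^6)$ steps. Its other increments sum to a Gaussian variable of variance $O(L^{11})$. Except with negligible probability, each active step moves it by at most $\sqrt L$, and $|a'-a|=O(L^{13/2})<\lambda_2/2$. In that case $Z=a'-a$. Both sides have second moment at most $L^C$, so their means differ negligibly.

Without stage 3, the whole procedure is symmetric under reflection. ∎

### D. Simulating a Score

**Lemma 8.** *There is a fixed sequence of $O(L^{20})$ measurements, consisting of measurements of $\pi$, measurements of $\pi_1$, and coins, with the following property. A circuit of size $e^{O(L)}$, independent of the task, maps their outcomes to a variable within negligible total variation distance of the quantized value of $f(\pi)+\mathcal N(0,1)$.*

*Proof.* Put $y=f(\pi)$ and

$$v=\Gamma(y_1,y)=\big(\kappa(y_1,y_1),\ \kappa(y_1,y)\big).$$

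Since $L$ is a power of two, at most $L$ fair coins turn an outcome $Z$ into a bit with mean $\frac12+Z/\lambda_2$. By Lemma 7, up to a negligible error, we can thus draw independent bits with means $\frac12+v_1/\lambda_2$ and $\frac12+v_2/\lambda_2$. Using $L^{17}$ bits of each kind gives an unbiased *estimate* of $v$ with independent coordinates. By Hoeffding's inequality, each coordinate is accurate to $1/L$ except with negligible probability.

By Lemma 5, $\Gamma$ is injective on $\mathcal K$ and has an invertible triangular Jacobian. The analytic inverse function theorem and compactness give a constant radius with the following property. On the complex polydisc of that radius around any point of $\Gamma(\mathcal K)$, there is a holomorphic $C$-Lipschitz function $Y$ that recovers $y$ at the points of $\Gamma(\mathcal K)$.

Take one estimate, and let $u$ be a nearest point of $\Gamma(\mathcal K)$ in the maximum norm. We may assume that $\|u-v\|_\infty\le2/L$. Put $\hat y=Y(u)$. We now use rejection sampling.

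In one attempt, draw $G\sim\mathcal N(0,1)$, and reject if $|G|>\sqrt L$. Otherwise define

$$H(w)=\tfrac12\exp\Big(G\,\big(Y(w)-\hat y\big)-\tfrac12\big(Y(w)-\hat y\big)^2\Big).$$

We have $|H|\le1$ on the polydisc of radius $r=c/\sqrt L$ around $u$. So the Taylor coefficients of $H$ at $u$ satisfy $h_{00}=\frac12$ and $|h_{ij}|\le r^{-i-j}$.

Take $L$ fresh estimates, subtract $u$, and clip their coordinates to $[-3/L,3/L]$. Call the results $(U_l,V_l)$. Clipping changes their means negligibly. Set

$$\widehat H=\sum_{i+j\le L}h_{ij}\,U_1\cdots U_i\,V_1\cdots V_j .$$

Then $|\widehat H-\frac12|\le\sum_{l\ge1}(l+1)(3/(Lr))^l<\frac12$. By independence, $\mathbb E[\widehat H\mid G,u]$ is the truncated Taylor series at a point negligibly far from $v$. It therefore equals $H(v)$ up to a negligible error.

Accept with probability $\widehat H$, and return $\hat y+G$. With $\varphi$ the standard normal density,

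$$\varphi(G)H(v)=\tfrac12\,\varphi(\hat y+G-y).$$

Up to negligible errors, an attempt therefore succeeds with probability $1/2$ and returns an $\mathcal N(y,1)$ variable. We allow $L$ attempts and return $0$ if all fail. This uses $O(L^{19})$ bits, which we draw in advance.

It remains to bound the circuit size. The two counts of ones form a sufficient statistic for the bits. Given these counts, the law of the quantized output does not depend on the task. It has at most $2^b\le2^L$ atoms, so $2L$ fair coins sample it with error at most $2^{-L}$. A table indexed by the two counts and these coins is the required circuit. ∎

Replace each rollout of $\mathcal A$ by this procedure. We obtain a program with $n=2^J=O(NL^{20})$ measurements, after padding with unused coins. Its output is negligibly far in law from that of $\mathcal A$. Each policy that it measures, and its output policy, is computed from the earlier outcomes by a circuit of size $(Se^L)^{O(1)}$.

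### E. Memory

We use the following fact [19]. For every $w$, there is a binary code that encodes $w$ bits in $k$ bits, with $w\le k\le Cw$, and corrects any $ck$ errors. Its encoder and decoder are circuits of polynomial size.

A *register* is a block of $k$ coordinates. It represents a message by its codeword in $\{\pm1\}^k$, multiplied by $C_1\sqrt kL^6$. A point within distance $kL^6$ of this vector has at most $k/C_1^2$ wrong signs. For a large constant $C_1$, its signs therefore decode correctly.

Every register is pulled towards a target in every cycle. The initial target is the origin. To *write* a message, we change the target to its scaled codeword and wait $\lceil CkL^6\rceil$ cycles. Any two targets are at most $2C_1kL^6$ apart. By Lemma 6, from the end of a write until the start of the next write to that register, all candidates lie within $3kL^3$ of the target.

Encode each outcome in $L$ bits. For $j=0,\dots,J$, let register $j$ hold $2^j$ outcomes. After measurement $i$, let $2^j$ be the largest power of two dividing $i$. Write into register $j$ the contents of registers $j-1,\dots,0$, followed by the new outcome. During this write, keep pulling the sensor towards the fine lattice. By Lemma 6, all candidates keep it within $6L^3$ of its lattice point.

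By induction, after the $i$-th write, the registers indexed by the ones in the binary expansion of $i$ hold all $i$ outcomes. Each cycle needs at most $J+2\le L/4$ slots. Register $j$ is written at most $n/2^j$ times, so the writes take

$$\sum_{j=0}^J\frac n{2^j}\,O(2^jL\cdot L^6)=O(nL^8)$$

cycles in total. The measurements take $O(nL^{10})$ cycles. The schedule does not depend on the outcomes, and it ends at a step $t_*=O(nL^{11})$.

After step $t_*$, all steps are free and all offspring run the output policy. Choose $Q=\lceil CnL^{11}\rceil=O(NL^{31})$. Except with negligible probability, more than $t_*$ of the first $Q$ rounds are steps.

At step $t_*$, register $J$ holds the whole history and has dimension $k\ge nL$. Except with negligible probability, its further displacement in any candidate is at most

$$\sqrt{kQL}=O(kL^{11/2})\le kL^6/2 .$$

It therefore remains decodable through round $Q$.

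We have proved two facts, up to negligible errors. First, the final policy of the reference process has the law of the output of $\mathcal A$. Second, *every candidate can recover the externally supplied instructions from its own age and state.* Its age determines its place in the schedule. Each target is the origin, the register's own codeword, or a function of decodable registers and the latched sensor. The policy being measured and the output policy are functions of decodable registers.

### F. The Network

*The age.* Add a block $\xi_{\rm clock}$ of $D=Q^4L$ coordinates. By Bernstein's inequality, except with negligible probability, the Gram matrix of its $QP$ perturbations, divided by $D$, is entrywise within $1/(4Q^2)$ of the identity. A candidate of age $t$ is a sum of $t\le Q$ distinct perturbations. Hence $\big|\|\xi_{\rm clock}\|^2/D-t\big|\le1/4$, whichever perturbations were selected.

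*The number $\zeta$.* Add one coordinate $\xi_0$, and let $\zeta$ be the fractional part of $L\xi_0$. For a new offspring, given all earlier variables and its other coordinates, this is uniform up to total variation $e^{-L}$. Using these numbers changes the law of the reference process negligibly. From now on, $\xi$ includes the added coordinates.

*A fixed circuit.* Let $K=2QL$. Except with negligible probability, all state coordinates stay in $[-K/2,K/2]$. Round them to a grid of mesh $e^{-L}/(K\dim\xi)$. From the rounded state and an observation $o$, a Boolean circuit of size $(Se^L)^{O(1)}$ can read the age, decode the instructions, compare $\zeta$ with $p(\xi)$, and evaluate the selected policy at $o$. Rounding affects the result only if $\zeta$ is within $O(e^{-L})$ of $0$, $1$ or $p(\xi)$. This has negligible probability.

A difference of two ReLUs compares a coordinate with a threshold exactly, outside an arbitrarily short interval. Choose the rounding thresholds to avoid $0$. Make the intervals so short that they avoid $0$ and, except with negligible probability, all offspring. Boolean gates are exact, since $\mathrm{NAND}(u,v)=1-\mathrm{ReLU}(u+v-1)$.

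We obtain a layered ReLU network $\Psi(\xi,o)$ of size $(Se^L)^{O(1)}\le(SN2^b/\delta)^C$. Except with negligible probability, for every candidate and every $o$, its outputs are $\pm1$ and encode the reference action.

*Placing the state in the weights.* Let $M$ be large and $\rho=\alpha/M$. Put three ReLU layers in front of $\Psi$.

1. The first layer has a constant unit of value $1$, and units of value $\sqrt\rho\,o_j$.
2. The second layer copies the units $\sqrt\rho\,o_j$. For each state coordinate $i$, it also has a unit whose only nonzero parameter is a weight $\rho K$ from the constant unit.
3. The third layer divides these two kinds of unit by $\sqrt\rho$ and $\rho$, respectively.

The offsets $K$ are subtracted in the first affine map of $\Psi$. All other connections between consecutive layers are present with weight zero. To obtain $\theta_{meta}$, multiply every weight by $M$ and every bias in layer $l$ by $M^l$.

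Consider the parameters $\theta_{meta}+\alpha w$. By positive homogeneity, they give the same output signs as the unscaled network with its weights perturbed by $\rho w$ and its layer-$l$ biases perturbed by $\rho w/M^{l-1}$. Define $\xi_i$ to be the entry of $w$ at the $i$-th weight $\rho K$.

Let $M\to\infty$, with $w$ in a fixed bounded set and $|\xi_i|\le K/2$. The first-layer units are $1+O(\rho)$ and $\sqrt\rho\,o_j+O(\rho)$. The second-layer units are

$$\sqrt\rho\,o_j+O(\rho)\qquad\text{and}\qquad\rho(K+\xi_i)+O(\rho^{3/2}+\rho/M).$$

In this paragraph the implied constants may depend on the architecture and the bounded set. The third layer thus tends uniformly to $(o,K+\xi)$, and the outputs tend uniformly to $\Psi(\xi,o)$.

The architecture does not depend on $M$. We can therefore first choose a bounded set that, with probability at least $1-\delta/2$, contains every subset sum of the $QP$ perturbations. Then we choose $M$ so large that the output error on this set is below $1$.

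Run BHC and the reference process with the same perturbations and errors. Outside the exceptional events, induction on the rounds shows that they give the same policy to each candidate and select the same winners. The total error is at most $\delta$. This proves Theorem 1. ∎

### G. Proof of Corollary 2

A black-box algorithm can run BHC with $(P+1)Q$ rollouts, adding the non-Gaussian noise itself. This gives the upper bound in (1).

For the lower bound, take an algorithm within $\delta/3$ of $V^*(N)$. Quantize scores into cells of width $c\delta/N$ on $|z|\le B+\sqrt{2\log(CN/\delta)}$, with two further cells for the tails. Feed the algorithm a uniform point of the observed cell, or an arbitrary value for a tail cell. This changes the law of each score by at most $\delta/(6BN)$ in total variation. It costs at most $\delta/3$ in reward and needs precision $b=O(\log(N/\delta))$.

Some value of the internal randomness does at least as well under $\mathcal P$ as the average. Fixing it gives a finite decision tree, and hence a circuit. Apply Theorem 1 with error $\min(\delta,\delta/(6B))$. ∎

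### H. Proof of Theorem 3

*Deep networks.* Try a policy whose values $\pi(e_i)$ are independent fair bits. Its score multiplied by $2\pi(e_i)-1$ has mean $\sigma_i/(2d)$ and bounded variance. So $O(d^2)$ such rollouts determine each sign with probability at least $0.99$, using precision $O(\log d)$. Acting on these estimates earns at least $1.45$. Fix the best random seed, and apply Theorem 1 with $\delta=0.01$.

*Linear policies.* We may assume that $d$ is large and, by rescaling, that $\alpha=1$. The last $d$ terms of (2) contribute at most $1$. It suffices to show that flipping $\sigma_i$ changes $\Pr(\theta_i^{(Q)}>0)$ by $O(d^{-1/16})$.

Flipping $\sigma_i$ changes every reward by at most $2/d$. The two laws of the run therefore have relative entropy $O(Q/d^2)$. Pinsker's inequality settles the case $Q\le d$. From now on let $Q>d$, and let the run continue indefinitely.

Fix a task and any coordinate $i\le2d$. Let $X_t$ be its value after $t$ steps. Relative to the Gaussian, the accepted perturbation has density proportional to $\omega(f(\pi_{\theta+\mathbf g}))$. Here $\omega(y)$ is the probability that an offspring with reward $y$ beats the other candidates. On $[-2,2]$, this function is $C$-Lipschitz and at least $c$.

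Integrate out the other coordinates. Given the past, the increment $g$ of $X_t$ has relative density

$$1+\gamma_t\big(\mathbf 1_E-\Pr(E)\big),\qquad|\gamma_t|\le C/d,$$

where $E$ is the event that the action at $e_i$ changes, and $\Pr(E)$ is its Gaussian probability. On $E$ we have $|g|\ge|X_t|$.

For a bounded function $\psi$, write $\psi_n(x)=\mathbb E\,\psi(x+\sqrt n\,g)$. Telescoping gives

$$\big|\mathbb E\psi(X_T)-\psi_T(X_0)\big|\le\frac Cd\sum_{t<T}\mathbb E\Big[\mathbf 1_{\{|g|\ge|X_t|\}}\big|\psi_{T-t-1}(X_t+g)-\psi_{T-t-1}(X_t+g')\big|\Big],\tag{5}$$

where $g,g'$ are fresh independent standard Gaussians.

Let $h(x)=e^{-x^2/4}$ and $a_t=\mathbb Eh(X_t)$. We have

$$h_n(x)=(1+n/2)^{-1/2}e^{-x^2/(4+2n)},\qquad|h_n'(x)|\le C|x|(n+1)^{-3/2},$$

and $\mathbb E[\mathbf 1_{\{|g|\ge|x|\}}(1+g^2)]\le Ch(x)$. Taking $\psi=h$ in (5) yields

$$a_T\le\frac2{\sqrt{T+1}}+\frac Cd\sum_{t<T}\frac{a_t}{(T-t)^{3/2}} .$$

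Since $\sum_{t<T}(t+1)^{-1/2}(T-t)^{-3/2}\le C(T+1)^{-1/2}$, induction gives $a_t\le4/\sqrt{t+1}$ for large $d$.

Next let $\psi$ be the indicator of a Borel set. For $n\ge1$, the function $\psi_n$ is $n^{-1/2}$-Lipschitz, and $\psi_0$ is bounded by $1$. So (5) gives, for every $T$,

$$d_{TV}\big(X_T,\ \mathcal N(X_0,T)\big)\le\frac Cd\sum_{t<T}\frac1{\sqrt{(t+1)(T-t)}}\le\frac Cd .\tag{6}$$

It remains to pass from steps to rounds. Let $\tau$ be the number of steps in the first $Q$ rounds, and put $T=\lceil PQ/(P+1)\rceil$. If all candidates have equal rewards, an offspring wins with probability $P/(P+1)$. This probability is Lipschitz in the rewards, and an offspring changes its action at $e_j$ with probability at most $h(\theta_j)$. From a parent $\theta$, the probability of a step therefore differs from $P/(P+1)$ by at most $\frac Cd\sum_jh(\theta_j)$.

Each parent survives $O(1)$ rounds in conditional expectation. Combining the bound on $a_t$ with the martingale variance bound gives $\mathbb E|\tau-T|\le C\sqrt Q$. Hence $|\tau-T|\le Q^{3/4}$ except with probability $O(Q^{-1/4})$.

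The increments of $X_t$ have bounded conditional variance, and conditional mean of size at most $Ch(X_t)$. By Doob's inequality,

$$\mathbb E\max_{|t-T|\le Q^{3/4}}|X_t-X_T|\le CQ^{3/8}.$$

This maximum is below $Q^{7/16}$ except with probability $O(Q^{-1/16})$. By (6), $|X_T|>Q^{7/16}$ except with probability $O(Q^{-1/16}+1/d)$. Outside these events, $X_\tau$ and $X_T$ have the same sign. Using (6) once more,

$$\Pr\big(\theta_i^{(Q)}>0\big)=\Pr\big(\mathcal N(X_0,T)>0\big)+O(d^{-1/16}).$$

The main term does not depend on the task, which completes the proof. ∎
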